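\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}
\usepackage[all]{xy}
\usepackage{times}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{K}
\newcommand{\hK}{\widehat{K}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\EL}{\mathbf{EL}}
\newcommand{\PAL}{\mathbf{PAL}}
\newcommand{\LUT}{\mathbf{LUT}}
\newcommand{\LK}{\mathbf{LK}}
\newcommand{\APAL}{\mathbf{APAL}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\title{Unknowable Truths and Knowability}
\author{Claude}
\date{Autonomous unpublished manuscript}

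\begin{document}

\maketitle

\begin{abstract}
Knowledge can be defined from unknown truth: a proposition is known just when it is true and is not an unknown truth. We ask whether knowability, read as `known after some public announcement', can likewise be defined from unknowable truth. On S5 models it can at those states where some given formula is an unknown truth for the agent. In general it cannot. We show that public announcement logic, the logic of unknowable truths, the logic of knowability and arbitrary public announcement logic strictly increase in expressive power, already on finite S5 models if there are at least two agents, and on finite S4 models if there is one. For S5, the last step answers a question of Liu, Fan, van Ditmarsch and Kuijer. Under the same assumptions, we determine the relative expressivity of all $3^n$ languages obtained by giving each of $n$ agents an operator for knowability, an operator for unknowable truth, or neither.
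\end{abstract}

\section{Introduction}

This article is about the relation between two notions, knowability and unknowable truth. Following~\cite{vanBenthem,Balbiani}, a proposition $\phi$ is {\em knowable} for an agent $i$, written $\Diamond_i\phi$, if $i$ knows $\phi$ after some truthful public announcement. It is an {\em unknowable truth} for $i$, written $U_i\phi$, if it is true and not knowable for $i$.

The standard source of unknowable truths is Fitch's argument~\cite{Fitch}. Write $\bullet_i\phi$ for `$\phi$ is an unknown truth for $i$'. Then $i$ can never know $\bullet_i\phi$, so this proposition is an unknowable truth whenever it is true. Fan~\cite{Fan} adds the operators $U_i$ to public announcement logic $\PAL$, axiomatizes the resulting logic $\LUT$, and shows that $U_i$ shares a long list of laws with $\bullet_i$. One basic property of unknown truths is absent from that comparison. On reflexive models they determine knowledge (cf.~\cite{Marcos}), through the validity
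\[
\K_i\phi\lra\phi\land\neg{\bullet_i\phi}.
\]
Do unknowable truths determine knowability in a similar way?

The literal analogue fails, because a false proposition may be knowable. For instance, if $p$ is an unknown truth for $i$, then $\K_ip$ is false, yet $i$ knows $\K_ip$ once $p$ is announced. But this does not rule out a less direct definition, and Fitch's argument itself comes close to supplying one. As we will see, on S5 models $\Diamond_i\phi$ is equivalent to $\neg U_i(\K_i\phi\vee{\bullet_i\chi})$ at every state where $\chi$ is an unknown truth for $i$.

Several neighbouring questions have been studied. In~\cite{Balbiani}, arbitrary public announcement logic $\APAL$, which has a modality $\Diamond$ for `after some announcement', is shown to be as expressive as $\PAL$ on single-agent S5 models and more expressive on multi-agent ones; see~\cite{vanDitmarsch} for a survey. In~\cite{HollidayIcard,Yamada}, the formulas that cannot be known in any model are related to Moore sentences. The work closest to ours is that of Liu, Fan, van Ditmarsch and Kuijer~\cite{Liu}. They introduce the logic $\LK$, which extends $\PAL$ with the operators $\Diamond_i$, and prove that it is more expressive than $\PAL$ in the multi-agent case. They leave open whether it is less expressive than $\APAL$ on multi-agent S5 models. They conjecture that it is, and report having a proof for reflexive models, so we claim no novelty for the latter case.\footnote{The conjecture and the report are recalled from the discussion in~\cite{Liu} and have not been rechecked against its text. No proof below depends on them.}

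As far as we know, $\LUT$ has not been placed among these logics. We prove that
\[
\PAL\prec\LUT\prec\LK\prec\APAL,
\]
where $\prec$ means `is strictly less expressive than'. With at least two agents this holds on every class of reflexive models that contains the finite S5 models, and with one agent on every such class that contains the finite S4 models. The middle step answers our question, and the last step proves the conjecture. Under the same assumptions we prove that the operators of different agents are independent. Unknowable truth for one agent is not definable from knowability for all the others, and knowability for one agent is not definable from unknowable truth for her together with knowability for all the others.

The hard case is S5. There we build models from graphs whose arcs carry information that the valuation does not record. This information controls which arcs can occupy a certain position in a copy of a fixed five-vertex graph. The stronger language can say that the actual state occupies that position. The weaker one can say at most that some state which an agent considers possible does, and we arrange for this to be uninformative. Three tools are borrowed: the use of fresh variables to make submodels definable~\cite{Balbiani}, the extension property of random structures~\cite{Fagin}, and a construction of Hodkinson and Otto for removing unwanted cliques~\cite{HodkinsonOtto}. We prove the versions that we need.

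Section~\ref{sec.language} fixes the languages and their semantics. Section~\ref{sec.properties} gives the conditional definition of knowability and a criterion for undefinability. Section~\ref{sec.single} treats one agent. Section~\ref{sec.multi} treats several agents and ends with the main theorem. Section~\ref{sec.conclusion} lists some remaining questions.

\section{Syntax and Semantics}\label{sec.language}

Fix a denumerable set $\BP$ of propositional variables and a finite nonempty set $\Ag$ of agents. It is convenient to treat all our languages as fragments of one.

\begin{definition}
The language $\APAL$ is given by the following grammar, where $p\in\BP$ and $i\in\Ag$:
\[
\phi::= p\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\mid[\phi]\phi\mid\Diamond\phi.
\]
Omitting $\Diamond$ gives $\PAL$, and omitting announcements as well gives $\EL$. Besides the usual connectives, we use the abbreviations
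\[
\hK_i\phi:=\neg\K_i\neg\phi,\qquad
\bullet_i\phi:=\phi\land\neg\K_i\phi,\qquad
\Diamond_i\phi:=\Diamond\K_i\phi,\qquad
U_i\phi:=\phi\land\neg\Diamond_i\phi.
\]
For $A\subseteq B\subseteq\Ag$, the fragment $\LL(A,B)$ is generated by the constructs of $\PAL$ (for all agents), the operators $\Diamond_i$ for $i\in A$, and the operators $U_i$ for $i\in B$.
\end{definition}

Thus $\PAL=\LL(\emptyset,\emptyset)$, $\LUT=\LL(\emptyset,\Ag)$ and $\LK=\LL(\Ag,\Ag)$. Requiring $A\subseteq B$ loses nothing, since $U_i$ is defined from $\Diamond_i$. For $n$ agents there are $3^n$ fragments.

\begin{definition}
A {\em model} $\M=\lr{S,\{R_i\mid i\in\Ag\},V}$ consists of a nonempty set $S$ of states, reflexive relations $R_i$ on $S$, and a valuation $V:\BP\to 2^S$. It is an {\em S4 model} if every $R_i$ is transitive, and an {\em S5 model} if every $R_i$ is an equivalence relation. We write $\M|_X$ for the restriction of $\M$ to a nonempty $X\subseteq S$, and $\M|_\psi$ for its restriction to the states satisfying $\psi$. The clauses for variables and connectives are standard, and the others are these.
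\[
\begin{array}{|lll|}
\hline
\M,s\vDash\K_i\phi&\iff&\M,t\vDash\phi\text{ whenever }sR_it\\
\M,s\vDash[\psi]\phi&\iff&\M,s\vDash\psi\text{ implies }\M|_\psi,s\vDash\phi\\
\M,s\vDash\Diamond\phi&\iff&\text{for some }\psi\in\EL,\ \M,s\vDash\psi\text{ and }\M|_\psi,s\vDash\phi\\
\hline
\end{array}
\]
\end{definition}

The resulting truth condition for $U_i\phi$ is the one in~\cite{Fan}. Two formulas are {\em equivalent} over a class $\C$ of models if they are true at the same states of each model in $\C$. For languages $L$ and $L'$, we write $L\preceq L'$ over $\C$ if every formula of $L$ is equivalent over $\C$ to a formula of $L'$. We write $L\prec L'$ if $L\preceq L'$ but not $L'\preceq L$.

\section{Logical properties}\label{sec.properties}

\subsection{Definability}

To ask whether a false proposition is knowable by means of $U_i$, we must first weaken it to a true one without changing when it is known. On S5 models any unknown truth allows this.

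\begin{proposition}\label{prop.fitch}
For all $\phi$ and $\chi$, the following is valid on S5 models:
\[
\bullet_i\chi\to\big(\Diamond_i\phi\lra\neg U_i(\K_i\phi\vee{\bullet_i\chi})\big).
\]
\end{proposition}

\begin{proof}
Let $\theta=\K_i\phi\vee{\bullet_i\chi}$. Since $\K_i\phi$ has a constant truth value on each $R_i$-class, $\K_i\theta$ is equivalent to $\K_i\phi\vee\K_i{\bullet_i\chi}$. The second disjunct implies both $\K_i\chi$ and $\neg\K_i\chi$, so $\K_i\theta$ is equivalent to $\K_i\phi$. Restrictions of S5 models are S5 models, hence $\Diamond_i\theta$ is equivalent to $\Diamond_i\phi$. Finally, where $\bullet_i\chi$ is true, $\theta$ is true, and so $\neg U_i\theta$ has the same value as $\Diamond_i\theta$.
\end{proof}

\subsection{Undefinability}

Our main theorem will follow from three statements about an arbitrary agent $a$.
\[
\begin{array}{|c||c|c|}
\hline
&\text{Some formula of}&\text{has no equivalent in}\\
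\hline
\text{(N1)}&\LL(\emptyset,\{a\})&\LL(\Ag\setminus\{a\},\Ag\setminus\{a\})\\
\text{(N2)}&\LL(\{a\},\{a\})&\LL(\Ag\setminus\{a\},\Ag)\\
\text{(N3)}&\APAL&\LK\\
\hline
\end{array}
\]
To prove them, we use an auxiliary semantics in which $\Diamond$ ranges over all subsets.

\begin{definition}
Let $\M$ be a finite model and $s\in X\subseteq S$. Put $X,s\Vdash p$ iff $s\in V(p)$, treat the connectives as usual, and let
\[
\begin{array}{lll}
X,s\Vdash\K_i\phi&\iff&X,t\Vdash\phi\text{ whenever }t\in X\text{ and }sR_it\\
X,s\Vdash[\psi]\phi&\iff&X,s\Vdash\psi\text{ implies }\{t\in X\mid X,t\Vdash\psi\},s\Vdash\phi\\
X,s\Vdash\Diamond\phi&\iff&Y,s\Vdash\phi\text{ for some }Y\text{ with }s\in Y\subseteq X.
\end{array}
\]
\end{definition}

Whether $X,s\Vdash\phi$ depends only on the isomorphism type of $(\M|_X,s)$.

\begin{lemma}\label{lem.names}
Let $\M$ be a finite model and $Q\subseteq\BP$ be finite. There is a model $\M'$ with the same states and relations such that, for all $s\in X\subseteq S$ and all $\phi$ with variables in $Q$,
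\[
\M'|_X,s\vDash\phi\iff X,s\Vdash\phi\text{ in }\M.
\]
\end{lemma}

\begin{proof}
Choose distinct variables $n_s\notin Q$ for $s\in S$, make $n_s$ true at $s$ only, and leave the other variables unchanged. Proceed by induction on $\phi$. The clauses agree except for $\Diamond$. A truthful announcement at $(\M'|_X,s)$ yields a set $Y$ with $s\in Y\subseteq X$, and every such $Y$ results from announcing $\bigvee_{t\in Y}n_t$.
\end{proof}

In particular, Prop.~\ref{prop.fitch} also holds for $\Vdash$ in finite S5 models.

\begin{definition}[Colourings, blind formulas]
A {\em colouring} of a finite model $\M$ is a function $c$ on $S$ such that any two states of the same colour satisfy the same variables and, for each $i$, have the same set of colours among their $R_i$-successors. For a set $D$ of colours, let $S_D=\{s\in S\mid c(s)\in D\}$.

A formula $\phi$ is {\em blind} if, for every $D$ and all $s,s'\in S_D$ of the same colour, $S_D,s\Vdash\phi$ iff $S_D,s'\Vdash\phi$. A formula $\phi$ is {\em separating} if $S,s\Vdash\phi$ and $S,s'\nVdash\phi$ for some $s,s'$ of the same colour.
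\end{definition}

\begin{lemma}\label{lem.blind}
Fix a finite model $\M$ and a colouring of it.
\begin{enumerate}
\item[(1)] Variables are blind. If $\phi$ and $\psi$ are blind, so are $\neg\phi$, $\phi\land\psi$, $\K_i\phi$ and $[\psi]\phi$.
\item[(2)] If $\phi$ is separating and $\psi$ is blind, then they differ in truth value at some state of a model with the same states and relations as $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Variables and connectives are immediate. For $\K_i\phi$, two states of the same colour have successors of the same colours in $S_D$. For $[\psi]\phi$, blindness of $\psi$ means that $\{t\in S_D\mid S_D,t\Vdash\psi\}$ is $S_{D'}$ for some $D'$. Two states of the same colour are either both outside $S_{D'}$, or both inside, where they agree on $\phi$.

(2) For some $s$, the formulas differ at $(S,s)$ under $\Vdash$. Apply Lemma~\ref{lem.names}.
\end{proof}

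\section{The single-agent case}\label{sec.single}

In this section $\Ag=\{a\}$, and $R_a$ is always a finite partial order $\le$. We first need two invariance properties. Call a pair $(X,x)$ with $x\in X$ {\em flat} if the strict successors of $x$ in $X$ are pairwise incomparable. Its {\em profile} consists of the valuation of $x$ and the set of valuations of these strict successors.

\begin{lemma}\label{lem.flat}\
\begin{enumerate}
\item[(1)] If $Z$ is upward closed and $x\in X\cap Z$, then $X,x\Vdash\phi$ iff $X\cap Z,x\Vdash\phi$.
\item[(2)] Flat pairs with the same profile satisfy the same formulas under $\Vdash$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By induction on $\phi$. For $[\psi]\phi$, the truth set of $\psi$ in $X\cap Z$ is the intersection with $Z$ of its truth set in $X$. For $\Diamond\phi$, a witness $Y$ can be replaced by $Y\cap Z$.

(2) By induction on $\phi$, for all flat pairs $(X,x)$ and $(X',x')$ with the same profile. If $y\in X$ and $y>x$, then $y$ is maximal in $X$, so $(X,y)$ is flat and its profile is determined by the valuation of $y$. This gives the case of $\K_a$. It also shows that, if $\psi$ holds at $x$ and $x'$, announcing $\psi$ leaves flat pairs with the same profile, which gives the case of $[\psi]\phi$. For $\Diamond\phi$, match $Y\subseteq X$ with the set consisting of $x'$ and those of its strict successors in $X'$ whose valuation occurs among the strict successors of $x$ in $Y$.
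\end{proof}

Consider the three partial orders generated by the following arrows.
\[
\xymatrix@R=14pt@C=14pt{
u_1&&u_2&&&u_3&v_3\\
t_1\ar[u]&&t_2\ar[u]&v_2&&t_3\ar[u]&t_3'\ar[u]\\
s_1\ar[u]&&s_2\ar[u]\ar[ur]&&&s_3\ar[u]\ar[ur]&
}
\]
Give colour $0$ to the states named $s$, colour $1$ to those named $t$, and colour $2$ to those named $u$ or $v$. Let $q$ be true exactly at colour $0$, let $p$ be true exactly at colour $1$, and let all other variables be false. Let $\M_1$ be the union of the first two orders, $\M_2$ the union of the last two, and $\M_3$ the result of making $q$ false everywhere in $\M_2$. A state of colour $k$ has successors of exactly the colours $\ge k$, so we have a colouring of each model.

\begin{proposition}\label{prop.single}
If $\Ag=\{a\}$, then (N1), (N2) and (N3) hold over finite S4 models.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem.blind} throughout. For (N1), work in $\M_1$, where all formulas of $\PAL$ are blind, and let
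\[
\theta=\big(q\to\hK_ap\land\hK_a(\neg p\land\neg q)\big)\land(p\to\K_ap).
\]
This formula holds at $(S,s_1)$. If $Y,s_1\Vdash\K_a\theta$, then $t_1,u_1\in Y$ by the first conjunct, and the second conjunct fails at $t_1$, a contradiction. So $S,s_1\Vdash U_a\theta$. On the other hand $\{s_2,t_2,v_2\},s_2\Vdash\K_a\theta$. Thus $U_a\theta$ is separating.

For (N2) and (N3), let $\gamma=\hK_a\K_ap\land\hK_a{\bullet_ap}$. In both $\M_2$ and $\M_3$ we have $\{s_3,t_3,u_3,t'_3\},s_3\Vdash\gamma$. Since $\gamma$ requires two distinct successors satisfying $p$, there is no $Y$ with $Y,s_2\Vdash\gamma$. Hence $\Diamond_a(q\to\gamma)$ is separating in $\M_2$, and $\Diamond\gamma$ is separating in $\M_3$. It remains to show that all formulas of $\LUT$ are blind in $\M_2$, and all formulas of $\LK$ are blind in $\M_3$.

In either model, two states of colour $1$, or two states of colour $2$, generate isomorphic submodels of any $S_D$ containing them. If $D$ contains $0$ and omits $1$ or $2$, then $(S_D,s_2)$ and $(S_D,s_3)$ are flat with the same profile. So by Lemma~\ref{lem.flat}, a formula is blind as soon as it has the same value at $(S,s_2)$ and $(S,s_3)$.

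Let $\{x,x'\}=\{s_2,s_3\}$ and suppose $Y,x\Vdash\K_a\phi$. If $(Y,x)$ is flat, then some flat $(Y',x')$ has the same profile, because $x'$ has two incomparable successors of colours $1$ and $2$. In that case $S,x'\Vdash\Diamond_a\phi$. Otherwise $Y$ contains a chain $x<y<z$, where $y$ has colour $1$ and $z$ has colour $2$.
\begin{itemize}
\item In $\M_2$, assume that $\phi$ is blind and true at $(S,x)$. All successors of $y$ and $z$ lie in $Y$, so $\phi$ is true at $(S,y)$ and $(S,z)$ by Lemma~\ref{lem.flat}(1). By blindness $\phi$ is true throughout $S$, so $S,x'\Vdash\Diamond_a\phi$.
\item In $\M_3$, we have $\{z\},z\Vdash\phi$ by Lemma~\ref{lem.flat}(1). Since $z$ and $x'$ have the same valuation, $\{x'\},x'\Vdash\K_a\phi$, so $S,x'\Vdash\Diamond_a\phi$.
\end{itemize}
Therefore in $\M_3$ every formula $\Diamond_a\phi$ is blind. In $\M_2$, a blind $\phi$ is either false at both $s_2$ and $s_3$, or true at both, and in the latter case they agree on $\Diamond_a\phi$. Either way $U_a\phi$ is blind. The two claims now follow by induction on formulas.
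\end{proof}

\begin{remark}
In $\M_2$, the formula $\bullet_aq$ holds at both $s_2$ and $s_3$. So even $\bullet_aq\land\Diamond_a(q\to\gamma)$ has no equivalent in $\LUT$ over S4 models, in contrast with Prop.~\ref{prop.fitch}.
\end{remark}

\section{The multi-agent case}\label{sec.multi}

Now let $|\Ag|\ge2$, and fix distinct agents $a$ and $b$. The three statements are proved by one construction, applied to three different graphs on five vertices.

\subsection{Graphs and their models}

Each arc of our graphs has a type, which determines its colour. Only the colour will be recorded by the valuation.

\begin{definition}[Graphs, embeddings]
Let $T$ be a finite set of {\em types}, with an involution $\tau\mapsto\bar\tau$ and a map $c:T\to\BP$ such that $c(\tau)=c(\sigma)$ implies $c(\bar\tau)=c(\bar\sigma)$. By a {\em graph} we mean a finite nonempty simple graph in which every {\em arc}, that is, every ordered pair of adjacent vertices, has a type in $T$, and the reverse of an arc of type $\tau$ has type $\bar\tau$. The {\em colour} of an arc of type $\tau$ is $c(\tau)$.

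An {\em embedding} is an injection on vertices that sends arcs to arcs of the same type. It is {\em induced} if it also preserves non-adjacency.
\end{definition}

\begin{definition}[The graphs $H_1$, $H_2$, $H_3$]
Each $H_j$ is a complete graph on $\{0,1,2,3,4\}$. Each of the six edges outside the cycle $0,1,2,3$ has its own type $\tau=\bar\tau$, whose colour belongs to no other type. The cycle is typed as follows, where $\tau_1\neq\tau_2$ are types of the same colour $r$.
\[
\begin{array}{|c||cccc|l|}
\hline
&(0,1)&(1,2)&(2,3)&(3,0)&\text{Reverse types}\\
\hline
H_1&\tau_1&\bar\tau_2&\tau_1&\bar\tau_2&\bar\tau_1,\bar\tau_2\text{ are two further types, both of colour }r'\neq r\\
H_2&\tau_1&\tau_2&\tau_1&\tau_2&\bar\tau_1=\tau_1\text{ and }\bar\tau_2=\tau_2\\
H_3&\tau_1&\tau_1&\tau_1&\tau_1&\bar\tau_1=\tau_2\text{ and }\bar\tau_2=\tau_1\\
\hline
\end{array}
\]
\end{definition}

From now on $H$ is one of these graphs, and $T$ is the set of types of its arcs.

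\begin{definition}[Occurrences, legal graphs]
An {\em occurrence} in a graph $G$ is an injection from the vertices of $H$ to those of $G$ that sends arcs to arcs of the same {\em colour}. The graph $G$ is {\em legal} if every occurrence in it is an embedding.
\end{definition}

The graph $H$ is legal. Indeed, an occurrence in $H$ maps each edge $\{k,4\}$ to itself, so it is the identity. Since $H$ is connected, a disjoint union of legal graphs is legal.

\begin{definition}[The model of a graph]
Take six further variables $z_0,\dots,z_4,f$. A {\em tag} of a graph $G$ is a pair $(v,z)$, where $v$ is a vertex and $z$ is one of these variables. Both the type and the colour of this tag are $z$. The states of the model $\M(G)$ are the arcs and tags of $G$, and the {\em base} of a state is its first component. Moreover:
\begin{itemize}
\item $xR_ay$ iff $x=y$, or $x$ is an arc and $y$ is its reverse;
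\item for $i\neq a$, $xR_iy$ iff $x$ and $y$ have the same base;
\item the only variable true at a state is its colour.
\end{itemize}
\end{definition}

This is a finite S5 model. An embedding $h$ of $F$ into $G$ acts on arcs and tags in the obvious way, and gives an isomorphism from $\M(F)$ onto a restriction of $\M(G)$. Therefore
\begin{equation}\label{eq.transfer}
Y,y\Vdash\phi\text{ in }\M(F)\iff h[Y],h(y)\Vdash\phi\text{ in }\M(G).
\end{equation}

Call an agent $i$ {\em balanced} if, for every arc $x$ of $H$ and every type $\tau$ with the colour of $x$, some arc $y$ of $H$ with $xR_iy$ has type $\tau$.

\begin{proposition}\label{prop.balanced}
Every agent other than $a$ is balanced. If $H=H_3$, then $a$ is balanced too. If $H=H_2$, then in every $\M(G)$ each $R_a$-class has a single colour.
\end{proposition}

\begin{proof}
Only the arcs of the cycle need checking. In $H_1$, the vertices $0$ and $2$ are each the base of arcs of types $\tau_1$ and $\tau_2$, and the vertices $1$ and $3$ of arcs of types $\bar\tau_1$ and $\bar\tau_2$. In $H_2$ and $H_3$, each vertex of the cycle is the base of arcs of types $\tau_1$ and $\tau_2$. The claims about $a$ follow from the last column of the table.
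\end{proof}

\subsection{Blindness}

We want a legal graph in which knowability for a balanced agent depends only on colours. The first step is to show that a witness for $\K_i\phi$ at one type gives a witness at every type of the same colour.

\begin{definition}
Let $D$ be a set of colours and $\tau$ a type of arcs or tags. A triple $(\theta,D,\tau)$ is {\em realizable} if there are a legal graph $F$, a set $Y$ of states of $\M(F)$ with colours in $D$, and a state $y\in Y$ of type $\tau$, such that $Y,y\Vdash\theta$.
\end{definition}

\begin{lemma}\label{lem.retype}
Let $i$ be balanced, and let $\sigma$ and $\tau$ have the same colour. If $(\K_i\phi,D,\sigma)$ is realizable, then so is $(\K_i\phi,D,\tau)$.
\end{lemma}

\begin{proof}
Let $F,Y,y$ realize the first triple. If $y$ is a tag then $\sigma=\tau$, so assume that $y$ is an arc.

We first modify $F$. Delete every edge with neither arc in $Y$. For every arc $(u,v)\in Y$ whose reverse is not in $Y$, delete the edge $\{u,v\}$, join $u$ to a new vertex $v^*$, give $(u,v^*)$ the type of $(u,v)$, and let $(u,v^*)$ replace $(u,v)$ in $Y$ (and as $y$, if $y=(u,v)$). The pointed restriction to $Y$ is unchanged up to isomorphism. The new vertices have degree one, so every occurrence in the new graph is an occurrence in the old graph with all its arcs in $Y$. In particular the new graph is legal. We may thus assume that all arcs of all occurrences in $F$ lie in $Y$. There are two cases.
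\begin{itemize}
\item $y$ is an arc of some occurrence. This occurrence is an embedding, and $i$ is balanced, so the occurrence has an arc $y'$ of type $\tau$ with $yR_iy'$. By our assumption $y'\in Y$. As $R_i$ is an equivalence relation, $Y,y'\Vdash\K_i\phi$.
\item $y$ is an arc of no occurrence. Then neither is its reverse. Change the type of $y$ to $\tau$, and the type of its reverse to $\bar\tau$. No colour changes, so the model and the occurrences stay the same. No arc of an occurrence has changed its type, so the graph is still legal.
\end{itemize}
In both cases $(\K_i\phi,D,\tau)$ is realized.
\end{proof}

The second step is to make finitely many witnesses available at every state of one finite legal graph. Say that $G$ is {\em $F$-rich} if, for all states $x$ of $\M(F)$ and $x'$ of $\M(G)$ of the same type, some embedding of $F$ into $G$ sends $x$ to $x'$. The second half of the next proof adapts the construction in~\cite{HodkinsonOtto}.

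\begin{lemma}\label{lem.rich}
For every legal graph $F$ there is a legal $F$-rich graph.
\end{lemma}

\begin{proof}
Let $F$ have $m$ vertices. We first find a graph $G_0$, not necessarily legal, which is $F$-rich by means of induced embeddings. On the vertices $1,\dots,N$, choose for each pair $u<v$, uniformly and independently, either no edge or an edge together with a type for $(u,v)$. Let $g$ be an injection into $\{1,\dots,N\}$ defined on one vertex of $F$ or on two adjacent ones. There are at most $m^2N^2$ such maps.

Extend $g$ in $\lfloor(N-2)/m\rfloor$ ways to injections on all vertices of $F$, with ranges that are pairwise disjoint outside the range of $g$. Conditional on $g$ being an embedding of its domain, each extension is an induced embedding with probability at least $\varepsilon=(|T|+1)^{-m^2}$. These events are conditionally independent, since they concern disjoint sets of pairs. So the probability that some such embedding $g$ has no extension to an induced embedding of $F$ is at most
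\[
m^2N^2(1-\varepsilon)^{\lfloor(N-2)/m\rfloor}.
\]
This is less than $1$ for large $N$, and thus $G_0$ exists.

Call a set $Q$ of five vertices of $G_0$ {\em bad} if it is the range of an occurrence that is not an embedding. Define $G$ as follows. Its vertices are the pairs $(u,\xi)$, where $u$ is a vertex of $G_0$ and $\xi$ maps the bad sets containing $u$ to $\{1,2,3,4\}$. Two vertices $(u,\xi)$ and $(v,\zeta)$ are adjacent iff $u$ and $v$ are adjacent in $G_0$ and $\xi(Q)\neq\zeta(Q)$ for every bad $Q$ containing both. The arc from the first to the second then has the type of $(u,v)$.
\begin{itemize}
\item $G$ is legal. Since $H$ is complete, an occurrence in $G$ projects to an occurrence in $G_0$ with the same types. If it is not an embedding, the range $Q$ of the projection is bad. The second components of its five vertices then take five distinct values at $Q$, which is impossible.
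\item $G$ is $F$-rich. Let $x$ and $x'$ be states of $\M(F)$ and $\M(G)$ of the same type. Take an induced embedding $h$ of $F$ into $G_0$ sending $x$ to the projection of $x'$, and let $W$ be its range. Since $F$ is legal and $h$ is induced, $|Q\cap W|\le4$ for every bad $Q$. Choose an injection $g_Q:Q\cap W\to\{1,2,3,4\}$ such that $g_Q(u)=\xi(Q)$ whenever $(u,\xi)$ is a vertex of $x'$ and $u\in Q$. This is possible because $x'$ has either one vertex or two adjacent ones, so the prescribed values are distinct. Now send each vertex $w$ of $F$ to $(h(w),\xi_w)$, where $\xi_w(Q)=g_Q(h(w))$. As each $g_Q$ is injective, this is an embedding, and it sends $x$ to $x'$.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop.blindmodel}
For every finite $\Phi\subseteq\APAL$ there is a legal $H$-rich graph $G$ such that
\begin{enumerate}
\item[(1)] $G$ has arcs of all types, and the colours form a colouring of $\M(G)$;
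\item[(2)] $\Diamond_i\phi$ is blind in $\M(G)$ for every $\phi\in\Phi$ and every balanced $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
There are finitely many realizable triples $(\K_i\phi,D,\tau)$ with $\phi\in\Phi$. Choose a realization of each, and let $F$ be the disjoint union of their graphs and $H$. By Lemma~\ref{lem.rich} there is a legal $F$-rich graph $G$. It is also $H$-rich.

(1) Applying richness to tags, we can embed $H$ into $G$ so as to send any given vertex of $H$ to any given vertex of $G$. So every vertex of $G$ is the base of states of all types, and for $i\neq a$ every $R_i$-class contains all colours. The $R_a$-class of a tag is a singleton. The $R_a$-class of an arc of type $\tau$ has the colours $c(\tau)$ and $c(\bar\tau)$, and the first determines the second.

(2) Let $x\in S_D$ have type $\tau$. We claim that
\[
S_D,x\Vdash\Diamond_i\phi\iff(\K_i\phi,D,\tau)\text{ is realizable}.
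\]
From left to right, a witness for $\Diamond_i\phi$ realizes the triple, since $G$ is legal. Conversely, let $Y,y$ be the chosen realization in $\M(F)$, and take an embedding $h$ of $F$ into $G$ with $h(y)=x$. Then $x\in h[Y]\subseteq S_D$, and $h[Y],x\Vdash\K_i\phi$ by~(\ref{eq.transfer}). This proves the claim. By Lemma~\ref{lem.retype}, its right-hand side is the same for all types of the same colour.
\end{proof}

\subsection{Separation}

It remains to describe an occurrence by a formula. The tag $z_k$ will mark the image of the vertex $k$, and deleting a tag $f$ will test whether a mark is used twice. Let $c_{kl}$ be the colour of the arc $(k,l)$ of $H$. With $k$ and $l$ ranging over $\{0,\dots,4\}$, define
\[
\begin{array}{lll}
\mu_k&:=&\hK_bz_k\land\bigwedge_{l\neq k}\neg\hK_bz_l\\[3pt]
N_1\phi&:=&\hK_a\hK_b\hK_a\phi\\[3pt]
N_2\phi&:=&\hK_a\hK_b\hK_a\hK_b\hK_a\phi\\[3pt]
\alpha&:=&\bigwedge_{k\neq l}N_1\big(\mu_k\land\hK_bf\land\hK_b(c_{kl}\land\hK_a\mu_l)\big)\\[3pt]
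\beta&:=&\bigvee_k\big(N_2(\mu_k\land\hK_bf)\land N_2(\mu_k\land\neg\hK_bf)\big)\\[3pt]
\delta&:=&\mu_0\land\hK_a\mu_1\land\alpha\land\neg\Diamond_a\beta.
\end{array}
\]

\begin{lemma}\label{lem.delta}
Let $G$ be a legal $H$-rich graph and $x$ a state of $\M(G)$.
\begin{enumerate}
\item[(1)] If $Y,x\Vdash\delta$, then $x$ is an arc of type $\tau_1$ whose reverse is in $Y$.
\item[(2)] If $x$ has type $\tau_1$, then $Y,x\Vdash\delta$ for some $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The formulas $\mu_k$ are pairwise incompatible. So $\mu_0\land\hK_a\mu_1$ forces $x$ to be an arc $(w_0,w_1)$ whose reverse is in $Y$ and satisfies $\mu_1$. For $j=1,2$, let $W_j$ be the set of vertices reachable from $w_0$ or $w_1$ along at most $j$ edges, each having both arcs in $Y$.

The truth value in $Y$ of a Boolean combination $\phi$ of formulas beginning with $\hK_b$ depends only on the base of a state, so we may speak of its truth at a vertex of $W_2$. Within $Y$, an $R_b$-step keeps the base, and a nontrivial $R_a$-step moves it along an edge with both arcs in $Y$. Hence, for such $\phi$, we have $Y,x\Vdash N_j\phi$ iff $\phi$ holds at some vertex of $W_j$. Deleting tags from $Y$ does not change $W_j$.

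By $\alpha$, for each $k$ some $v_k\in W_1$ satisfies $\mu_k\land\hK_bf$. We claim that $v_k$ is the only vertex of $W_2$ satisfying $\mu_k$. Suppose that $v$ is another, and let $Y'=Y\setminus\{(v,f)\}$. In $Y'$, the vertex $v_k$ satisfies $\mu_k\land\hK_bf$ and $v$ satisfies $\mu_k\land\neg\hK_bf$, so $Y',x\Vdash\beta$. As $\beta$ is a Boolean combination of formulas beginning with $\hK_a$, we get $Y',x\Vdash\K_a\beta$. This contradicts $Y,x\Vdash\neg\Diamond_a\beta$.

The vertices $v_0,\dots,v_4$ are distinct, and by the claim $x=(v_0,v_1)$. Let $k\neq l$. By $\alpha$ and the claim, some state $y\in Y$ with base $v_k$ has colour $c_{kl}$ and satisfies $\hK_a\mu_l$. Since $y$ does not satisfy $\mu_l$, it is an arc whose reverse is in $Y$ and satisfies $\mu_l$. The base of this reverse lies in $W_2$, so it is $v_l$. Thus $(v_k,v_l)$ is an arc of colour $c_{kl}$, and $k\mapsto v_k$ is an occurrence. As $G$ is legal, $x$ has the type of $(0,1)$, namely $\tau_1$.

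(2) In $\M(H)$, let $Y$ consist of all arcs and the tags $(k,z_k)$ and $(k,f)$ for $k\le4$. Then $Y,(0,1)\Vdash\mu_0\land\hK_a\mu_1\land\alpha$. In a subset of $Y$, only states with base $k$ can satisfy $\mu_k$, and they all agree on $\hK_bf$. So $\beta$ is false throughout every subset of $Y$, and $Y,(0,1)\Vdash\delta$. Now embed $H$ into $G$ so that $(0,1)$ goes to $x$, and use~(\ref{eq.transfer}).
\end{proof}

\begin{proposition}\label{prop.multi}
If $|\Ag|\ge2$, then (N1), (N2) and (N3) hold over finite S5 models.
\end{proposition}

\begin{proof}
For (N$j$) take $H=H_j$. Let $\psi$ be any formula of the language in the right-hand column of (N$j$). Apply Prop.~\ref{prop.blindmodel} to the set of subformulas of $\psi$. In the resulting graph $G$, choose arcs $x_1$ and $x_2$ of types $\tau_1$ and $\tau_2$; both have colour $r$. By Lemma~\ref{lem.blind}(2), it suffices to show that $\psi$ is blind in $\M(G)$, and to give a formula of the left-hand language, not depending on $\psi$, that is true at $(S,x_1)$ and false at $(S,x_2)$.

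Blindness is proved by induction on the construction of $\psi$. Lemma~\ref{lem.blind}(1) covers the constructs of $\PAL$. Prop.~\ref{prop.blindmodel}(2) covers $\Diamond_i$, and hence $U_i$, for balanced $i$. By Prop.~\ref{prop.balanced}, the only case left is $U_a\phi$ in (N2). There each $R_a$-class has a single colour. So if $\phi$ is blind and $S_D,x\Vdash\phi$, then $S_D,x\Vdash\K_a\phi$. Consequently $U_a\phi$ is false throughout every $S_D$, and is blind.

The separating formulas are as follows.
\begin{itemize}
\item For (N3), take $\Diamond\delta$. It is true at $(S,x_1)$ and false at $(S,x_2)$ by Lemma~\ref{lem.delta}.

\item For (N2), take $\Diamond_a\hK_a\delta$, which is in $\LL(\{a\},\{a\})$. It is true at $(S,x_1)$ by Lemma~\ref{lem.delta}(2), since $\delta$ implies $\K_a\hK_a\delta$. It is false at $(S,x_2)$ by Lemma~\ref{lem.delta}(1), since neither $x_2$ nor its reverse has type $\tau_1$.

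\item For (N1), the preceding argument still shows that $\Diamond_a\hK_a\delta$ is true at $(S,x_1)$ and false at $(S,x_2)$. We remove $\Diamond_a$ from it using the unknown truth $r$. Put
\[
\Diamond^*\phi:=\neg U_a(\K_a\phi\vee{\bullet_ar}),\qquad
\delta^*:={\bullet_ar}\land\mu_0\land\hK_a\mu_1\land\alpha\land\neg\Diamond^*\beta.
\]
By Prop.~\ref{prop.fitch}, $\delta^*$ is equivalent to ${\bullet_ar}\land\delta$. If $Y,x\Vdash\delta$, then by Lemma~\ref{lem.delta}(1) $x$ has colour $r$ and its reverse, of colour $r'$, is in $Y$; hence $Y,x\Vdash\bullet_ar$. Thus $\delta^*$ and $\delta$ agree at every pair $(Y,x)$ in $\M(G)$. Moreover, $\bullet_ar$ holds at $(S,x_1)$ and $(S,x_2)$. By Prop.~\ref{prop.fitch} again, $\Diamond^*\hK_a\delta^*$ agrees with $\Diamond_a\hK_a\delta$ at these two pairs, and it belongs to $\LL(\emptyset,\{a\})$.\qedhere
\end{itemize}
\end{proof}

We can now put the two cases together.

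\begin{theorem}\label{thm.main}
Let $\C$ be a class of reflexive models. Suppose that either $|\Ag|\ge2$ and $\C$ contains all finite S5 models, or $|\Ag|=1$ and $\C$ contains all finite S4 models. Then over $\C$:
\begin{enumerate}
\item[(1)] $\LL(A,B)\preceq\LL(A',B')$ iff $A\subseteq A'$ and $B\subseteq B'$;
\item[(2)] $\PAL\prec\LUT\prec\LK\prec\APAL$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Prop.~\ref{prop.single} and Prop.~\ref{prop.multi}, (N1), (N2) and (N3) hold over $\C$ for every agent $a$. If $A\subseteq A'$ and $B\subseteq B'$, then $\LL(A,B)\subseteq\LL(A',B')$. If $a\in B\setminus B'$, then also $a\notin A'$, and (N1) gives a formula of $\LL(A,B)$ with no equivalent in $\LL(A',B')$. If $a\in A\setminus A'$, then (N2) gives such a formula. This proves (1). The first two steps of (2) are instances of (1), and the third follows from (N3).
\end{proof}

\begin{remark}
Over single-agent S5 models, $\APAL$ is exactly as expressive as $\PAL$~\cite{Balbiani}, so all our languages coincide in expressive power. Together with Thm.~\ref{thm.main}, this settles the comparison for reflexive, S4 and S5 models, finite or arbitrary, and for every finite number of agents.
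\end{remark}

\section{Conclusion and Discussion}\label{sec.conclusion}

We have compared unknowable truth with knowability on reflexive, S4 and S5 models. Except for one agent in S5, the first notion does not define the second, although unknown truth defines knowledge in all these cases. With the same exception, knowability does not define the arbitrary announcement modality.

The formula behind the last result on S5 models has a simple reading. Write $\delta$ as $\mu_0\land\delta'$. The truth value of $\mu_0$ is constant on $R_b$-classes, and under $\Vdash$ in a finite S5 model, $\delta'$ holds at a state together with $\mu_0$ only when the marked copy of $H$ is present. So $\Diamond\delta$ asks for one announcement that both exhibits such a copy and lets $b$ know which of its vertices is the base of the actual state. The proof shows a little more than stated, because Prop.~\ref{prop.blindmodel} allows any formulas in $\Phi$. For $H=H_3$, the formula $\Diamond\delta$ is not equivalent over finite S5 models to any formula built by the constructs of $\PAL$ from variables and formulas $\Diamond_i\phi$ with $\phi\in\APAL$.

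Some questions remain. First, we do not know whether the operator of joint knowability, $\Diamond\bigwedge_{i\in\Ag}\K_i\phi_i$, gives all of $\APAL$ on S5 models. Second, our multi-agent formulas nest the quantifier twice, and we do not know whether, with two agents, some $\Diamond_a\phi$ with $\phi\in\EL$ is already undefinable in $\LUT$ on S5 models. Finally, Thm.~\ref{thm.main} does not cover a single agent on reflexive and symmetric models.

\end{document}
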